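# A replica method for decentralised and mean-field control problems with common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a diffusion by finitely many agents who share a reward but not their information. Each agent observes a common noise and a fixed subset of independent Brownian sources. The coefficients may depend on conditional laws of the state, and every volatility may be controlled and degenerate. Starting from the $L^0$-valued controls of Denkert, Kharroubi and Pham, we replace each source by $n$ replicas and give all information to a single controller. The result is a classical, fully observed, finite-dimensional problem. For Lipschitz dynamics, compact action sets and continuous rewards of linear growth, we prove that its value converges to the decentralised value. Without dependence on the laws, it decreases to that value. The decentralised value is therefore a limit of finite-dimensional BSDEs with constrained jumps, and it satisfies a dynamic programming principle on laws of exchangeable arrays. For bounded Lipschitz data without law dependence, it is the infimum of the bounds given by smooth supersolutions of ordinary Bellman equations. The proof rests on a de Finetti theorem for adapted controls in continuous time. It gives no explicit rate.

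**Keywords:** decentralised control; mean-field control with common noise; control randomisation; exchangeable arrays; backward stochastic differential equations.

## 1 Introduction

We consider a state process steered by $N$ agents,
$$
dX_t=b(t,X_t,\mu_t,\alpha_t)\,dt+\sum_{j=0}^K\sigma_j(t,X_t,\mu_t,\alpha_t)\,dW^j_t,\qquad X_0=\kappa(\xi^1,\dots,\xi^K). \tag{1.1}
$$
Here $W^0=B$ is a common noise, the pairs $(\xi^j,W^j)$ are independent *sources*, and $\mu_t$ collects the conditional laws of $X_t$ given $B$ and any subset of the sources. Agent $i$ chooses the component $\alpha^i$ of $\alpha$. It sees only $B$ and the sources in a set $S_i\subseteq\{1,\dots,K\}$. Together the agents maximise
$$
J(\alpha)=\mathbb E\Big[\int_0^Tf(t,X_t,\mu_t,\alpha_t)\,dt+g(X_T,\mu_T)\Big]. \tag{1.2}
$$
For $K=N=1$ and $S_1=\{1\}$, this is mean-field control with common noise. For general sets $S_i$, it is a team problem. After a change of measure it includes teams whose members signal to each other through noisy channels, the situation of Witsenhausen's counterexample [24].

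Two general approaches to team problems are available. The first gives necessary conditions through a maximum principle [9]. These become sufficient only under convexity assumptions. The second introduces a coordinator who sees the common information and chooses maps from private information to actions [21]. This restores dynamic programming, but with infinite-dimensional states and actions; see [14] for a Bellman equation on measures for distributed controls, and [7] for a discrete-time mean-field model. Approximation by simple strategies [22] bounds the value from below. Convergent upper bounds are harder to obtain.

For mean-field control, Denkert, Kharroubi and Pham [10] rewrite a control as a process adapted to $B$ alone, with values in a space $L^0$ of random variables. They then apply the randomisation method of [13, 16] and obtain a BSDE whose jumps have marks in $L^0$. Their reformulation moves the private information out of the filtration and into the action space.

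Our starting point is that, once there, the information constraint can be discretised. Take $n$ independent replicas of each source, and replace the $L^0$ space of agent $i$ by the functions on the finite set $\{1,\dots,n\}^{S_i}$. Run one state for each of the $n^K$ combinations of replicas. A single controller, who observes *all* replicas, maximises the average reward. This is an ordinary finite-dimensional control problem, with value $V_n$. Our main result, Theorem 4.1, states that
$$
\lim_{n\to\infty}V_n=V:=\sup_\alpha J(\alpha)
$$
for every choice of the sets $S_i$. We assume Lipschitz dynamics, compact action sets and continuous rewards of linear growth. We need no convexity, ellipticity or nesting of information. If the data do not depend on $\mu$, then $V_1\ge V_2\ge\dots$ descends from the full-information value to the decentralised one.

The closest results concern one source. For $S_1=\{1\}$ the replicated problem is the usual particle system, whose convergence is due to Lacker [18] and to Djete, Possamaï and Tan [11]. For $S_1=\emptyset$ it is the centralised approximation of Bouchard and Tan [8], who apply it to partial observation. In these limit theorems the common volatility is absent or uncontrolled. Rates for particular models are given in [6, 19]. With several sources, the idea has static antecedents: subsampling of dense constraint satisfaction problems and free games [3, 1], and the inflation hierarchy of causal inference [20]. We know of no continuous-time result for $K\ge2$. The following example shows a difficulty that arises there.

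**Example 1.1.** Let $K=2$, $S_1=\{1\}$, $\alpha^1\in\{-1,1\}$ and $dX=\alpha^1dW^2$. The replicated states are $X^{r,s}=\int\alpha^{1,r}dW^{2,s}$. Let $R_p$ be the Rademacher functions on $[0,T]$. If $\alpha^{1,r}=R_p$ for all $r$, the rows of the array coincide. If $\alpha^{1,r}=R_{p+r}$, the array converges in law to $n^2$ independent Brownian motions as $p\to\infty$. In both cases every control tends to the relaxed control $\frac12\delta_{-1}+\frac12\delta_1$. So the usual relaxed controls lose essential information, and fast oscillations create new noise which the controller can observe.

We keep the joint occupation measure of the actions of all replicas and pass to an exchangeable limit. The argument behind the Aldous–Hoover theorem [2, 15] is applied both to the filtration and, as in Austin [4], to the random occupation measure. The limiting noise then splits into independent Brownian motions attached to sets of replicas. The key step, Lemma 3.5, shows that each is independent of all the information attached to sets that do not contain its own. Decentralised agents can therefore reproduce the limit by following a common timetable.

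The theorem makes the classical theory available for team problems. It yields a Feynman–Kac formula and a dynamic programming principle. For bounded Lipschitz data without law dependence, it also yields a verification theorem with no duality gap. The replicated state has dimension $dn^K$, and we make no claim of numerical efficiency.

Section 2 fixes the setting. Section 3 compares replicated and decentralised controls. Section 4 states the main theorem, whose proof is completed in Appendix A. Section 5 derives the consequences.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $k|S$ for the restriction of a tuple $k$ to $S$. The space $\mathbf P$ of families $(\mu^S)_{S\subseteq[K]}$ in $\mathcal P_2(\mathbb R^d)$ carries the metric $\mathbf W$ given by $\mathbf W(\mu,\nu)^2=\sum_S\mathcal W_2(\mu^S,\nu^S)^2$. Matrices carry the Frobenius norm.

## 2 Setting

We work on the canonical space of $q$-dimensional Brownian motions $B,W^1,\dots,W^K$ and uniform variables $\xi^1,\dots,\xi^K$ on $[0,1]$, all independent. For $S\subseteq[K]$, let $\mathbb F^S$ be generated by $B$ and the sources $(\xi^j,W^j)$, $j\in S$.

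Agent $i\in[N]$ has a set $S_i\subseteq[K]$ and a compact metric action space $A_i$. Put $A=\prod_iA_i$. The set $\mathcal A$ of admissible controls consists of the $A$-valued processes $\alpha$ such that each $\alpha^i$ is $\mathbb F^{S_i}$-predictable. We call $\alpha$ *elementary* if, for some time grid $(t_l)$, the restriction of $\alpha^i$ to $(t_l,t_{l+1}]$ is $\mathcal F^{S_i}_{t_l}$-measurable for all $i$ and $l$.

The initial condition is a *kernel* $\kappa\in\mathcal K:=L^2([0,1]^K;\mathbb R^d)$. In (1.1),
$$
\mu^S_t=\mathcal L(X_t\mid\mathcal F^S_t)=\mathcal L(X_t\mid\mathcal F^S_T).
$$

**Assumption A.** The functions $b,\sigma_0,\dots,\sigma_K$ are continuous on $[0,T]\times\mathbb R^d\times\mathbf P\times A$ and Lipschitz in $(x,\mu)$, uniformly in $(t,a)$.

**Assumption B.** The functions $f,g$ are continuous, and $|f|+|g|\le C(1+|x|+\mathbf W(\mu,\delta_0))$.

Two processes and their conditional laws satisfy
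$$
\mathbb E\,\mathbf W(\mu_t,\mu'_t)^2\le2^K\,\mathbb E|X_t-X'_t|^2. \tag{2.1}
$$
Picard iteration therefore gives a unique square-integrable solution of (1.1). We set $V=\sup_{\alpha\in\mathcal A}J(\alpha)$.

## 3 Replicating the set of admissible controls

This section concerns controls only. It does not involve the dynamics or the rewards.

### 3.1 Systems and their records

**Definition 3.1.** An *$n$-system* is a filtered probability space carrying:

- a Brownian motion $(B,(W^{j,r})_{j\in[K],r\in[n]})$ of the filtration;
- independent uniform variables $\xi^{j,r}$, measurable at time $0$;
- predictable $A_i$-valued processes $\alpha^{i,k}$, for $k\in[n]^K$, such that $\alpha^{i,k}$ depends on $k$ only through $k|S_i$.

We write $\alpha^k=(\alpha^{i,k})_i$ and $\xi^k=(\xi^{j,k_j})_j$, with the conventions $k_0=0$ and $W^{0,0}=B$.

There are two ways to produce an $m$-system.

- The *$m$-copy* of $\alpha\in\mathcal A$ obtains $\alpha^{i,k}$ by evaluating the functional $\alpha^i$ on $B$ and $(\xi^{j,k_j},W^{j,k_j})_{j\in S_i}$.
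- The *$m$-sample* of an $n$-system, $n\ge m$, keeps $m$ replicas of each source. They are drawn at time $0$, uniformly without replacement, independently across sources and independently of the system.

For the rest of this section the sets $A_i$ are finite. The *record* of an $m$-system consists of the variables $\xi^{j,r}$ and the continuous processes
$$
\Lambda^{k,a}_t=\int_0^t1_{\{\alpha^k_s=a\}}\,ds,\qquad M^{k,a,j}_t=\int_0^t1_{\{\alpha^k_s=a\}}\,dW^{j,k_j}_s,
$$
for $k\in[m]^K$, $a\in A$ and $0\le j\le K$. By Kolmogorov's criterion, the laws of all records form a tight set.

**Theorem 3.2.** *Let the $A_i$ be finite and fix $m$. Consider $n$-systems along a sequence $n\to\infty$. Every weak limit point of the laws of the records of their $m$-samples is a weak limit of mixtures of laws of records of $m$-copies of elementary controls in $\mathcal A$.*

The proof occupies Sections 3.2–3.4.

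### 3.2 The exchangeable limit

A *name* is a pair $e=(j,r)\in[K]\times\mathbb Z$. It is a *landmark* if $r\le0$, and it is *tagged* if $r\ge1$. Permutations of names always move finitely many names and preserve the source $j$.

A *cell* is a set $c$ of names with at most one name of each source. We write $\operatorname{dom}c$ for the set of its sources, $c|U$ for its part with sources in $U$, and $c[j]$ for its name of source $j$. We put $c[0]=0$, a symbol that stands for $B$. A cell is tagged if all its names are; this includes the empty cell. Tuples $k\in[m]^S$ are identified with tagged cells.

There are two kinds of *sites*. An action site $(i,c)$, where $\operatorname{dom}c=S_i$, has alphabet $A_i$. An auxiliary site $(p,c)$, where $p\in\mathbb N$ and $c$ is any cell, has alphabet $\{0,1\}$. Let $\Theta$ be the product of all these alphabets. It is compact and has countably many cylinder sets.

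Fix an enumeration of $\mathbb Z$. In the given $n$-system, attach the replicas of each source to its first $n$ names by a uniform random bijection. Fill the auxiliary sites with independent fair bits, redrawn on each interval $(lT/n,(l+1)T/n]$. This extra randomness is independent and is included in the $\sigma$-algebra at time $0$. The controls and bits form a process $\theta_t$, each coordinate of which is defined for large $n$. For a cylinder set $C$, and for $e$ a name or $0$, put
$$
\Lambda_t(C)=\int_0^t1_C(\theta_s)\,ds,\qquad M^e_t(C)=\int_0^t1_C(\theta_s)\,dW^e_s .
$$

Start from a subsequence along which the records converge. Tightness and a diagonal argument give a joint limit in law of all the $\xi^e$, $\Lambda(C)$ and $M^e(C)$. Realise it on its canonical space $(\Omega^\circ,\mathbb P^\circ)$, with natural filtration $\mathbb G$. It has the following properties.

**(P1)** $\Lambda_t(\cdot)$ and $M^e_t(\cdot)$ are additive, $\Lambda(C)$ is nondecreasing, and $\Lambda_t(\Theta)=t$.

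**(P2)** The $M^e(C)$ are continuous $\mathbb G$-martingales, and $\langle M^e(C),M^{e'}(C')\rangle=1_{\{e=e'\}}\Lambda(C\cap C')I_q$.

**(P3)** The $\xi^e$ are independent and uniform. If $C$ involves only action sites and $C'$ only auxiliary sites, then $\Lambda(C\cap C')=\nu(C')\Lambda(C)$, where $\nu$ is the fair coin measure.

**(P4)** The law is invariant under permutations of names.

Property (P2) passes to the limit because fourth moments are bounded. Before the limit, the two sides of the identity in (P3) differ by at most $T/\sqrt n$ in $L^2$. The other properties are immediate. The limiting record consists of the $\xi^{j,r}$ with $r\in[m]$ and the processes $\Lambda(C_{k,a})$ and $M^{k[j]}(C_{k,a})$, where
$$
C_{k,a}=\{\theta:\theta(i,k|S_i)=a_i\text{ for all }i\}.
$$

By (P1) and compactness, $\Lambda$ extends to a random measure on $[0,T]\times\Theta$. The probability measure
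$$
\bar{\mathbb P}(d\omega,dt,d\theta)=T^{-1}\,\mathbb P^\circ(d\omega)\,\Lambda(\omega;dt,d\theta)
$$
is again invariant under permutations. By (P2), each $M^e$ is a martingale measure [12]. Itô's isometry defines $\int\phi\,dM^e$ for predictable $\phi\in L^2(\bar{\mathbb P})$, and
$$
\Big\langle\int\phi\,dM^e,\int\phi'\,dM^{e'}\Big\rangle_t=1_{\{e=e'\}}\int_{[0,t]\times\Theta}\phi\phi'\,d\Lambda\;I_q. \tag{3.1}
$$

The *basic variables* under $\bar{\mathbb P}$ are the $\xi^e$, $\Lambda_s(C)$, $M^e_s(C)$, the time $t$ and the coordinates of $\theta$. Each involves finitely many names. A basic variable *lives on* a tagged cell $c$ if all its tagged names belong to $c$. Let $\mathbb G^c$ be generated by those $\xi^e$, $\Lambda(C)$ and $M^e(C)$ that live on $c$. Let $\mathcal P^c$ be its predictable $\sigma$-algebra.

Call a set $\mathcal D$ of basic variables *hereditary* if it contains, with each $y$, the image of $y$ under every permutation that sends each name of $y$ to itself or to a landmark. The next lemma is the classical step in the proof of the Aldous–Hoover theorem [15, Chapter 7].

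**Lemma 3.3.** *Let $\mathcal D$ be hereditary, and let $\mathcal D_c$ consist of its elements that live on the tagged cell $c$. If $\eta$ is a bounded function of variables living on $c$, then $\bar{\mathbb E}[\eta\mid\mathcal D]=\bar{\mathbb E}[\eta\mid\mathcal D_c]$.*

*Proof.* We may assume that $\eta$ depends on finitely many variables. Let $\mathcal D'\subseteq\mathcal D$ be finite. Exchange each tagged name that occurs in $\mathcal D'$ but not in $c$ with an unused landmark. This permutation fixes $\eta$ and maps $\mathcal D'$ into $\mathcal D_c$. By invariance,
$$
\|\bar{\mathbb E}[\eta\mid\mathcal D']\|_2\le\|\bar{\mathbb E}[\eta\mid\mathcal D_c]\|_2 .
$$
Taking the supremum over $\mathcal D'$ gives the same bound for $\mathcal D$. Since $\mathcal D_c\subseteq\mathcal D$, the two orthogonal projections of $\eta$ coincide. ∎

Below, objects attached to a tagged cell $c$ with domain $S$ are defined first for the *base cell* $S\times\{1\}$. They are carried to $c$ by exchanging $(j,1)$ with $c[j]$ for $j\in S$. This is consistent with passing to subcells, because an object attached to $c|U$ uses only variables living on $c|U$.

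### 3.3 Decomposing the actions and the noise

We first express the actions through independent uniform variables.

**Lemma 3.4.** *There are random variables $u_c$ on $\Omega^\circ\times[0,T]\times\Theta$, one for each tagged cell, such that:*

*(i) $u_c$ is measurable with respect to $\mathcal P^c$ and the coordinates of $\theta$ living on $c$;*

*(ii) under $\bar{\mathbb P}$, the $u_c$ are independent, uniform on $[0,1]$, and independent of $(\omega,t)$;*

*(iii) if $\operatorname{dom}c=S_i$, there is a $\mathcal P^c\otimes\text{Borel}$-measurable map $\pi^{i,c}$ with*
$$
\theta(i,c)=\pi^{i,c}\big(\omega,t,(u_{c|U})_{U\subseteq S_i}\big)\qquad\bar{\mathbb P}\text{-a.s.}
$$

*Proof.* Let $\theta_c$ collect the action coordinates whose set of tagged names is exactly $c$. Code it as a point of $[0,1]$ by a Borel injection. Write $\theta_{<c}=(\theta_{c'})_{c'\subsetneq c}$. Let $F_c$ be the conditional distribution function of $\theta_c$ given $\mathcal P^c\vee\sigma(\theta_{<c})$.

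If a cylinder set $C$ lives on $c$, then $\bar{\mathbb P}(\theta\in C\mid\omega,t)$ is the left derivative of $\Lambda(C)$ at $t$, which is $\mathcal P^c$-measurable. Hence $(\theta_c,\theta_{<c})$ is conditionally independent of $(\omega,t)$ given $\mathcal P^c$. So $F_c$ is also the conditional distribution function given $(\omega,t,\theta_{<c})$.

Apply Lemma 3.3 to the hereditary set consisting of $t$, all basic variables on $\Omega^\circ$, and the coordinates of the $\theta_{c'}$ with $c'\not\supseteq c$. It shows that $F_c$ remains the conditional distribution function given
$$
\big(\omega,\ t,\ (\theta_{c'})_{c'\not\supseteq c}\big). \tag{3.2}
$$

Let $v_c$ have the binary digits $\theta(p,c)$, $p\in\mathbb N$, read from the auxiliary sites. By (P3), the $v_c$ are independent uniform variables, independent of $\omega$, $t$ and all action coordinates. Define the distributional transform
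$$
u_c=F_c(\theta_c-)+v_c\big(F_c(\theta_c)-F_c(\theta_c-)\big).
$$
Then (i) holds. Moreover $\theta_c=F_c^{-1}(u_c)$ almost surely, and $u_c$ is uniform conditionally on (3.2) and the other $v_{c'}$; see [23].

If $c'\ne c$ and $|c'|\le|c|$, then $u_{c'}$ is a function of these conditioning variables. Ordering any finite family of cells by size proves (ii). Solving $\theta_c=F_c^{-1}(u_c)$ recursively over the subcells proves (iii). ∎

Fix $R\ge1$. Let $w_0=1,w_1,\dots,w_{2^R-1}$ be the Walsh functions, an orthonormal basis of the functions on $[0,1)$ that are constant on dyadic intervals of length $2^{-R}$. Consider pairs $(j,\chi)$, where $0\le j\le K$ and $\chi=(\chi_U)_{U\subseteq[K]}$ has entries in $\{0,\dots,2^R-1\}$. The *level* of such a pair is
$$
\operatorname{lev}(j,\chi)=(\{j\}\setminus\{0\})\cup\bigcup_{U:\,\chi_U\ne0}U .
$$
For a tagged cell $c$ whose domain is this level, set
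$$
G^{c,j,\chi}=\int\prod_{U\subseteq\operatorname{dom}c}w_{\chi_U}(u_{c|U})\,dM^{c[j]}. \tag{3.3}
$$
Let $G^c$ be the finite vector of all these processes for a given $c$. Approximation by elementary integrands shows that $G^c$ is $\mathbb G^c$-adapted, up to null sets.

**Lemma 3.5.** *The processes (3.3) are independent $\mathbb G$-Brownian motions. For $s<t$, the increment $G^c_t-G^c_s$ is independent of*
$$
\mathcal G_s\vee\bigvee_{c'\not\supseteq c}\mathcal G^{c'}_T, \tag{3.4}
$$
*where $c'$ ranges over tagged cells.*

*Proof.* The triple $(c,j,\chi)$ is determined by the name $c[j]$ together with the cells that carry a nonzero Walsh index, and those indices. Two distinct triples therefore have different integrators or different Walsh products. By Lemma 3.4(ii), different Walsh products are orthonormal conditionally on $(\omega,t)$. Formula (3.1) and Lévy's theorem give the first assertion. They also give the second when $c=\emptyset$.

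Now let $c$ be the base cell with domain $S$, and put $p=|S|\ge1$. Let $\varphi$ be a centred function of $G^c_t-G^c_s$ with $|\varphi|\le1$. The $\sigma$-algebra (3.4) is generated by a hereditary set. By Lemma 3.3, it is enough to show that
$$
\Delta:=\mathbb E^\circ\Big[\varphi\,\eta\prod_{j\in S}\eta_j\Big]=0
$$
whenever $\eta$ is a $\mathcal G^c_s$-measurable indicator and each $\eta_j$ is a $\mathcal G_T^{c|(S\setminus\{j\})}$-measurable indicator.

Carry these variables to the cells $k\in[Q]^S$. By (P4),
$$
\Delta=\mathbb E^\circ\Big[Q^{-p}\sum_{k\in[Q]^S}\varphi^k\eta^k\prod_{j\in S}\eta^k_j\Big].
$$
Given $\mathcal G_s$, the $Q^p$ variables $\varphi^k\eta^k$ are independent, centred and bounded by $1$. On the other hand, $\eta_j^k$ does not depend on $k_j$. The whole family $(\eta^k_j)$ thus takes at most $2^{pQ^{p-1}}$ values. Bound the average by its largest absolute value over these possibilities. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
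$$
|\Delta|^2\le\frac{2\log2\,(1+pQ^{p-1})}{Q^p}.
$$
Let $Q\to\infty$. ∎

### 3.4 Back to decentralised controls

Fix a grid $t_l=lT/D$, and from now on consider tagged cells in $[K]\times[m]$. Let $Y^c_l$ be the family of processes generating $\mathbb G^c$, stopped at $t_l$. It takes values in a Polish space. Put $\Gamma^c_l=G^c_{t_l}-G^c_{t_{l-1}}$ for $l\ge1$, and $\Gamma^{\{e\}}_0=\xi^e$. The other $\Gamma^c_0$, and all $Y^c_{-1}$, are constants. The $\Gamma^c_l$ are mutually independent.

**Lemma 3.6.** *There are Borel maps $\Phi_{l,S}$ with the following property. Let $\hat\Gamma$ have the law of $\Gamma$, and let $\zeta^c_l$ be independent uniform variables, independent of $\hat\Gamma$. Define recursively*
$$
\hat Y^c_l=\Phi_{l,\operatorname{dom}c}\big(\hat Y^c_{l-1},(\hat Y^{c'}_l)_{c'\subsetneq c},\hat\Gamma^c_l,\zeta^c_l\big). \tag{3.5}
$$
*Then $(\hat Y,\hat\Gamma)$ has the law of $(Y,\Gamma)$.*

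*Proof.* Order the pairs $(l,c)$ first by $l$ and then by $|c|$, breaking ties arbitrarily. Let $\mathcal H$ be generated by the variables $Y,\Gamma$ that precede $(l,c)$. Up to null sets,
$$
\sigma\big(Y^c_{l-1},(Y^{c'}_l)_{c'\subsetneq c}\big)\subseteq\mathcal H\subseteq\mathcal G_{t_{l-1}}\vee\bigvee_{c'\not\supseteq c}\mathcal G^{c'}_{t_l},
$$
where $\mathcal G_{t_{-1}}$ is trivial. By Lemma 3.3, the pair $(Y^c_l,\Gamma^c_l)$ has the same conditional law given the two outer $\sigma$-algebras. It therefore has that conditional law given $\mathcal H$ too.

Moreover, $\Gamma^c_l$ is independent of $\mathcal H$. For $l\ge1$ this is Lemma 3.5, and for $l=0$ it follows from (P3).

The conditional law of $Y^c_l$ given $\mathcal H$ and $\Gamma^c_l$ is thus a function of the first three arguments in (3.5). By (P4), this function can be chosen to depend only on $l$ and $\operatorname{dom}c$. Let $\Phi_{l,\operatorname{dom}c}$ sample from it by means of a uniform variable. The claim follows by induction along the order. ∎

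*Proof of Theorem 3.2.*

*Step 1: discretisation.* Let $\varepsilon>0$. Up to null sets, predictable rectangles with dyadic endpoints generate $\mathcal P^c$. So for all large $R$ and all large powers of two $D$, there are Borel maps $\bar\pi^i_l(y,u)$, constant in $u$ on dyadic cubes of side $2^{-R}$, such that
$$
\pi^{i,c}(\omega,t,u)=\bar\pi^i_l(Y^c_l(\omega),u),\qquad t\in(t_l,t_{l+1}],
$$
outside a set of $\mathbb P^\circ\otimes dt\otimes du$-measure $\varepsilon$. We choose the maps for the base cell. By (P4) they serve for every $c$ with domain $S_i$.

For $k\in[m]^K$ and $a\in A$, take the Walsh expansion
$$
\prod_i1\big\{\bar\pi^i_l\big(Y^{k|S_i}_l,(u_U)_{U\subseteq S_i}\big)=a_i\big\}=\sum_\chi\gamma^{k,a}_{l,\chi}\prod_{U\subseteq[K]}w_{\chi_U}(u_U). \tag{3.6}
$$
The coefficients are fixed Borel functions of $(Y^{k|S_i}_l)_i$. In the limiting record, replace $1_{C_{k,a}}$ by (3.6) evaluated at $u_U=u_{k|U}$. By Lemma 3.4 and Itô's isometry, the error in $L^2$ is $O(\sqrt\varepsilon)$, uniformly in time. The modified record has the following increments over $(t_l,t_{l+1}]$:
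$$
\frac TD\,\gamma^{k,a}_{l,0}\qquad\text{and}\qquad\sum_\chi\gamma^{k,a}_{l,\chi}\,\Gamma_{l+1}^{\,k|\operatorname{lev}(j,\chi),\,j,\,\chi}. \tag{3.7}
$$

*Step 2: a decentralised control.* We return to the space of Section 2. Let $Q=2^p$. The binary digits $p+1,\dots,2p$ of $\xi^j$ define a uniform *label* $\rho_j\in[Q]$. Deleting these digits leaves a uniform variable $\hat\xi^j$, independent of $\rho_j$, with $|\hat\xi^j-\xi^j|\le1/Q$.

Let $\mathcal C_Q$ be the set of tagged cells in $[K]\times[Q]$. Divide each grid interval into $2^{R|\mathcal C_Q|}$ equal slots, one for each assignment of a dyadic interval of length $2^{-R}$ to every $c\in\mathcal C_Q$. Let $\hat u_c(t)$ be the midpoint of the interval assigned to $c$ at time $t$. This timetable is deterministic. Distinct Walsh products of the functions $\hat u_c$ are orthonormal for normalised Lebesgue measure on each grid interval.

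Fix a table of numbers $z^c_l\in[0,1]$, $c\in\mathcal C_Q$. For $(j,\chi)$ of level $S$, put
$$
\hat\Gamma^{S,j,\chi}_l=\int_{t_{l-1}}^{t_l}\prod_{U\subseteq S}w_{\chi_U}\big(\hat u_{\rho|U}(t)\big)\,dW^j_t\quad(l\ge1),\qquad\hat\Gamma^{\{j\}}_0=\hat\xi^j .
$$
Then define
$$
\hat Y^S_l=\Phi_{l,S}\big(\hat Y^S_{l-1},(\hat Y^U_l)_{U\subsetneq S},\hat\Gamma^S_l,z^{\rho|S}_l\big),
$$
$$
\alpha^i_t=\bar\pi^i_l\big(\hat Y^{S_i}_l,(\hat u_{\rho|U}(t))_{U\subseteq S_i}\big),\qquad t\in(t_l,t_{l+1}].
$$
Every pair of level $S$ has $j\in S\cup\{0\}$. By induction, $\hat Y^S_l$ is $\mathcal F^S_{t_l}$-measurable. Hence $\alpha$ is an elementary control in $\mathcal A$, for each table.

*Step 3: identification of the law.* Form the $m$-copy of $\alpha$, and draw the table entries independently and uniformly. This gives a mixture of the required kind. With probability at least $1-Km^2/Q$, the $m$ copies of each source have distinct labels. Condition on such labels.

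Distinct cells in $[K]\times[m]$ now use distinct table entries and distinct functions $\hat u$. The orthogonality argument of Lemma 3.5 shows that the copies $\hat\Gamma^c_l$ have the joint law of the $\Gamma^c_l$. By Lemma 3.6, $(\hat Y,\hat\Gamma)$ has the law of $(Y,\Gamma)$. By (3.6), the increments of the record of the $m$-copy are given by (3.7), evaluated at $(\hat Y,\hat\Gamma)$.

Thus, on the grid and with $\hat\xi$ in place of $\xi$, this record has the law of the modified record of Step 1. Let $\varepsilon\to0$ and $D,Q\to\infty$. The finite-dimensional distributions at dyadic times converge to those of the limiting record. Tightness completes the proof. ∎

## 4 Replicated problem

We return to compact action sets. In an $n$-system, define the states $X^k$, $k\in[n]^K$, by
$$
dX^k_t=b(t,X^k_t,\mu^k_t,\alpha^k_t)\,dt+\sum_{j=0}^K\sigma_j(t,X^k_t,\mu^k_t,\alpha^k_t)\,dW^{j,k_j}_t,\qquad X^k_0=\kappa(\xi^k). \tag{4.1}
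$$
The components of $\mu^k_t$ are the empirical measures
$$
\mu^{k,S}_t=n^{|S|-K}\sum_{k':\,k'|S=k|S}\delta_{X^{k'}_t}.
$$
The reward of the system is
$$
J_n=n^{-K}\sum_k\mathbb E\Big[\int_0^Tf(t,X^k_t,\mu^k_t,\alpha^k_t)\,dt+g(X^k_T,\mu^k_T)\Big].
$$
Let $V_n$ be its supremum over the controls that are predictable for the filtration generated by $B$ and all replicas. This is a standard fully observed problem. Its state space is $(\mathbb R^d)^{[n]^K}$, and its action space is the compact set $A^{(n)}=\prod_iA_i^{[n]^{S_i}}$.

The following is our main result. Its proof from Theorem 3.2 is given in Appendix A.

**Theorem 4.1.** *Under Assumptions A and B, for every kernel $\kappa\in\mathcal K$ and all sets $S_1,\dots,S_N$,*
$$
V=\lim_{n\to\infty}V_n .
$$
*The supremum defining $V$ may be restricted to elementary controls. If the coefficients and rewards do not depend on $\mu$, then $V_1\ge V_2\ge\dots\ge V$.*

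**Remark 4.2.** The limit need not be reached for finite $n$. Take $K=N=q=1$, $S_1=\emptyset$, $A=[-1,1]$, $X=W^1$, $f=ax$ and $g=0$. Then $V=0$, while $V_n=\frac23T^{3/2}\sqrt{2/(\pi n)}$.

Since Theorem 3.2 does not involve the data, the convergence is uniform over large classes of problems.

**Corollary 4.3.** *Fix $K,q,T,L$, the sets $S_i$ and finite action sets $A_i$. There is a sequence $\epsilon_n\to0$ such that $0\le V_n-V\le\epsilon_n$ for every dimension $d$, every deterministic initial state, and all data that do not depend on $\mu$, are bounded by $L$ and are $L$-Lipschitz in $(t,x)$.*

*Proof.* Take $m=1$. The $1$-sample of a system has the same reward as the system. The reward of the Euler scheme (A.2), truncated at $L(1+T)$, is a function $\Psi$ of finitely many increments of the record. Its error is at most $C/\sqrt D$, with $C$ independent of $d$ and of the data. For fixed $D$, these functions $\Psi$ are uniformly bounded and locally equi-Lipschitz.

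Suppose that there are problems with $V_n-V\ge\varepsilon>0$ along a sequence $n\to\infty$. Choose $D$ so that the Euler error is at most $\varepsilon/4$. Along a subsequence, the corresponding $\Psi_n$ converge locally uniformly to some $\Psi$. By tightness, $\mathbb E|\Psi_n-\Psi|\to0$ uniformly over all records. Theorem 3.2, applied to $\Psi$, gives $\limsup(V_n-V)\le\varepsilon/2$ along this subsequence, a contradiction. ∎

We next treat information that depends on the controls. Let source $K$ belong to no $S_i$. Consider a hidden signal and $K$ noisy sensors,
$$
dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW^K_t,\qquad dO^j_t=h_j(t,X_t,\alpha_t)\,dt+d\beta^j_t,\quad0\le j<K, \tag{4.2}
$$
with $X_0=\kappa(\xi^K)$ and independent Brownian motions $\beta^j$. Agent $i$ uses a predictable functional of $O^0$ and $(O^j)_{j\in S_i}$.

As in [25, 9], we solve (4.2) weakly. Take $O^j=W^j$ and pass to the measure $e^{\ell_T}\mathbb P$, where
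$$
d\ell_t=\sum_{j<K}\Big(h_j\cdot dW^j_t-\tfrac12|h_j|^2\,dt\Big),\qquad\ell_0=0.
$$
Let $V^{\rm obs}$ be the resulting optimal reward.

**Corollary 4.4.** *Let $b,\sigma,f,g$ satisfy Assumptions A and B and not depend on $\mu$. Let the $h_j$ be bounded, continuous and uniformly Lipschitz in $x$. Let $V_n$ be the replicated values for the state $(X,\ell)$ and the rewards $e^\ell f$, $e^\ell g$. Then $V_n\downarrow V^{\rm obs}$.*

*Proof.* The pair $(X,\ell)$ satisfies Assumption A. Since $e^\ell$ is a martingale, $V^{\rm obs}$ is its decentralised value for the stated rewards. Here the variables $\xi^j$, $j<K$, do not enter the data, so conditioning on them shows that they do not increase the value.

The fourth moments of $e^{\ell_t}$ are bounded over all controls and systems. Replacing $e^\ell$ by $e^\ell\wedge r$ therefore changes $V^{\rm obs}$ and every $V_n$ by an amount that tends to zero as $r\to\infty$, uniformly in $n$. Theorem 4.1 applies to the truncated rewards. ∎

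## 5 Replicated dynamic programming

Assumptions A and B hold throughout this section. Let $V(t,\kappa)$ be the value of the problem of Section 2 on $[t,T]$, with Brownian motions started at $t$. Let $v_n(t,\mathbf x)$ be the value of the replicated problem started from a deterministic array $\mathbf x=(x^k)$. Write $f_n,g_n$ for its averaged rewards.

Conditioning on the variables $\xi^{j,r}$ gives $V_n\le\mathbb E\,v_n(0,(\kappa(\xi^k))_k)$. Equality follows by pasting nearly optimal controls over a countable partition of the initial arrays. This is possible because the reward is continuous in $\mathbf x$, uniformly in the control. Theorem 4.1 thus reads
$$
V(t,\kappa)=\lim_{n\to\infty}\mathbb E\,v_n\big(t,(\kappa(\xi^k))_{k\in[n]^K}\big). \tag{5.1}
$$

### 5.1 BSDE representation

Let $\lambda$ be a finite measure with full support on $A^{(n)}$. Let $\mathfrak p$ be a Poisson measure with intensity $\lambda(da)\,dt$, independent of $\mathbf B=(B,(W^{j,r}))$. Let $I_t$ be its latest mark, with a fixed initial value. Solve (4.1) from $\mathbf x$ with $I$ in place of the control, and call this uncontrolled process $\mathbf X$. Consider
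$$
\mathsf Y_t=g_n(\mathbf X_T)+\int_t^Tf_n(s,\mathbf X_s,I_s)\,ds+H_T-H_t-\int_t^TZ_s\,d\mathbf B_s-\int_{(t,T]\times A^{(n)}}\mathsf U_s(a)\,\mathfrak p(ds,da), \tag{5.2}
$$
where $\mathsf U\le0$ and $H$ is predictable and nondecreasing.

We use the finite-dimensional randomisation theorem [13, 5]. For continuous coefficients that are uniformly Lipschitz in the state, and continuous rewards of polynomial growth, it states that (5.2) has a minimal square-integrable solution. Its initial value $\mathsf Y^n_0(\mathbf x)$ equals $v_n(0,\mathbf x)$. Together with (5.1), this proves the following formula.

**Theorem 5.1.** *Under Assumptions A and B,*
$$
V(0,\kappa)=\lim_{n\to\infty}\mathbb E\,\mathsf Y^n_0\big((\kappa(\xi^k))_{k\in[n]^K}\big).
$$
*If the data do not depend on $\mu$, the sequence is nonincreasing.*

If the $A_i$ are finite, each of these BSDEs has finitely many marks.

### 5.2 Dynamic programming principle and verification

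Fix $t\le s$. Identify the history $(\xi^j,W^j|_{[t,s]})$ of each source with a uniform variable, by an isomorphism of probability spaces. For a given path of $B$ on $[t,s]$, the state $X_s$ then becomes a kernel $\kappa_s\in\mathcal K$.

**Theorem 5.2.** *Under Assumptions A and B, $V(t,\kappa)$ depends on $\kappa$ only through the law of the array $(\kappa(\xi^k))_{k\in\mathbb N^K}$. In particular, $V(s,\kappa_s)$ does not depend on the chosen isomorphisms. Moreover,*
$$
V(t,\kappa)=\sup_{\alpha}\mathbb E\Big[\int_t^sf(r,X_r,\mu_r,\alpha_r)\,dr+V(s,\kappa_s)\Big].
$$

*Proof.* The first assertion follows from (5.1). The rest is the usual common-information argument [21].

By Lemma A.1, the reward from time $s$ is continuous in the initial kernel, uniformly in the control. In particular $V(s,\cdot)$ is continuous. Freezing $B$ on $[t,s]$ turns the remaining part of $\alpha$ into an admissible control for the problem started from $(s,\kappa_s)$. By uniqueness for (1.1), its conditional reward is at most $V(s,\kappa_s)$. This gives "$\le$".

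Since $\mathcal K$ is separable, it has a countable Borel partition on each piece of which one control is $\varepsilon$-optimal. The piece containing $\kappa_s$ is a function of $B|_{[t,s]}$, so every agent knows it. Switching to the corresponding control at time $s$ is admissible. This gives "$\ge$". ∎

For $K=1$ the array is an i.i.d. sequence, and we recover the law invariance used in [10]. For $K\ge2$ the law of $X_0$ is not enough. Indeed, let $e_j=\operatorname{sign}(\xi^j-\frac12)$. The kernels $e_1$ and $e_1e_2$ have the same law, but an agent observing source $1$ knows the first and learns nothing about the second.

Finally, let $\mathcal L^a_n$, $a\in A^{(n)}$, be the generator of (4.1). Let $\mathcal S_n$ be the set of $\varphi\in C^{1,2}_b([0,T]\times(\mathbb R^d)^{[n]^K})$ such that
$$
\partial_t\varphi+\sup_{a\in A^{(n)}}\big(\mathcal L^a_n\varphi+f_n(\cdot,a)\big)\le0,\qquad\varphi(T,\cdot)\ge g_n .
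$$

**Theorem 5.3.** *In addition to Assumptions A and B, suppose that $b,\sigma_j,f,g$ do not depend on $\mu$, are bounded, and are Lipschitz in $(t,x)$ uniformly in $a$. Then*
$$
V(0,\kappa)=\inf_{n\ge1}\ \inf_{\varphi\in\mathcal S_n}\mathbb E\,\varphi\big(0,(\kappa(\xi^k))_{k\in[n]^K}\big).
$$

*Proof.* By Itô's formula and Theorem 4.1, each expectation on the right is at least $V_n\ge V$. Conversely, for a finite-dimensional problem with bounded Lipschitz data, Krylov's shaking of the coefficients [17] gives classical supersolutions with bounded derivatives that approximate the value function uniformly. The inner infimum therefore equals $V_n$. Apply Theorem 4.1 again. ∎

Under these assumptions, every strict upper bound for the team problem can thus be certified by one smooth function of finitely many variables.

## Appendix A. Proof of Theorem 4.1

### A.1 Uniform estimates

In an $n$-system we write $(X,\mu,\alpha)$ for $(X^k,\mu^k,\alpha^k)$, where $k$ is uniform on $[n]^K$ and independent of the system. Then $J_n$ has the form (1.2). Also $\mu^S_t$ is again a conditional law of $X_t$, so (2.1) holds. The next lemma covers both such systems and the original problem.

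**Lemma A.1.** *Fix $\kappa$. The following statements hold uniformly over all $\alpha\in\mathcal A$, all $n$, all $n$-systems and all times.*

*(i) The solution $X'$ with the same control and initial kernel $\kappa'$ satisfies $\mathbb E\sup_t|X_t-X'_t|^2\le C\|\kappa-\kappa'\|_2^2$.*

*(ii) The variables $|X_t|^2+\mathbf W(\mu_t,\delta_0)^2$ are uniformly integrable, and the laws of $(X_t,\mu_t)$ are tight in $\mathbb R^d\times\mathbf P$.*

*(iii) Replace $(X,\mu)$ in the reward by any process $(X',\mu')$ with*
$$
\sup_t\mathbb E\big[|X_t-X'_t|^2+\mathbf W(\mu_t,\mu'_t)^2\big]\le\delta .
$$
*Then the reward changes by $o(1)$ as $\delta\to0$.*

*Proof.* The BDG inequality, (2.1) and Gronwall's lemma give (i). For bounded kernels they also give uniformly bounded fourth moments. Truncating $\kappa$ and using (i) shows that the $|X_t|^2$ are uniformly integrable. So are their conditional expectations.

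By de la Vallée Poussin's criterion, $\mathbb E\psi(|X_t|)\le C$ for some continuous $\psi\ge0$ of superquadratic growth. The set $\mathcal M_r=\{\nu:\int\psi(|x|)\,\nu(dx)\le r\}$ is compact in $\mathcal P_2(\mathbb R^d)$. It contains $\mu^S_t$ with probability at least $1-C/r$. This proves (ii).

Statement (iii) follows from tightness and the continuity of $f,g$ at the points of a compact set. Linear growth and the second moment bounds control the exceptional event. ∎

**Lemma A.2.** *There is a sequence $\delta_m\to0$ such that, for all $\alpha\in\mathcal A$, all $n\ge m$ and all $n$-systems,*
$$
|J(\alpha)-J_m(m\text{-copy})|\le\delta_m,\qquad|J_n-J_m(m\text{-sample})|\le\delta_m .
$$
*If the data do not depend on $\mu$, one can take $\delta_m=0$.*

*Proof.* For $k\in[m]^K$, let $(X^k,\mu^k)$ be the copies of the solution of (1.1), or the processes inherited from the $n$-system. Let $\hat\mu^k$ be the family of empirical measures formed from these $m^K$ states. We claim that, for bounded $\phi$,
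$$
\mathbb E\,\langle\hat\mu^{k,S}_t-\mu^{k,S}_t,\phi\rangle^2\le C\|\phi\|_\infty^2/m. \tag{A.1}
$$

Expand the square as an average over pairs of tuples that agree with $k$ on $S$. All but a fraction $K/m$ of the pairs differ in every coordinate outside $S$. For copies, the two states of such a pair are conditionally independent with law $\mu_t^{k,S}$, given $B$ and the replicas in $k|S$. For samples, condition on the $n$-system and on the sampled indices in $k|S$. The law of the pair is then within $K/n\le K/m$ of $\mu_t^{k,S}\otimes\mu_t^{k,S}$ in total variation. This proves (A.1).

Both measures in (A.1) lie in $\mathcal M_r$ with probability at least $1-C/r$, and their second moments are uniformly integrable. On the compact set $\mathcal M_r$, closeness on finitely many bounded continuous test functions forces closeness in $\mathcal W_2$. Hence
$$
\sup_t\mathbb E\,\mathbf W(\hat\mu^k_t,\mu^k_t)^2\le\delta'_m,
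$$
where $\delta'_m\to0$ does not depend on the control or the system.

Let $(\tilde X^k,\tilde\mu^k)$ solve (4.1) in the $m$-system. Insert $\hat\mu^k$ between $\tilde\mu^k$ and $\mu^k$, and use (2.1) and Gronwall's lemma. This gives
$$
\sup_t\mathbb E\big[|\tilde X^k_t-X^k_t|^2+\mathbf W(\tilde\mu^k_t,\mu^k_t)^2\big]\le C\delta'_m .
$$
Lemma A.1(iii) completes the estimate. Without dependence on $\mu$, we have $\tilde X^k=X^k$. ∎

**Lemma A.3.** *Fix $m$ and $\varepsilon>0$. There are finite sets $A'_i\subseteq A_i$, Borel retractions $A_i\to A'_i$ and a bounded continuous function $\Psi$ such that every $m$-system satisfies*
$$
\big|J_m-\mathbb E\,\Psi(\text{record of the retracted controls})\big|\le\varepsilon .
$$

*Proof.* By Lemma A.1, we may replace $\kappa$ by a continuous kernel. Retract each $A_i$ to the nearest point of a fine finite net. On the grid $t_l=lT/D$, use the Euler scheme that freezes time and state but not the action:
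$$
\bar X^k_{l+1}=\bar X^k_l+\sum_{a}\Big[b(t_l,\bar X^k_l,\bar\mu^k_l,a)\,\Delta_l\Lambda^{k,a}+\sum_j\sigma_j(t_l,\bar X^k_l,\bar\mu^k_l,a)\,\Delta_lM^{k,a,j}\Big]. \tag{A.2}
$$
Here $a$ runs over $\prod_iA'_i$, the $\bar\mu^k_l$ are the empirical measures of the scheme, and $\Delta_l$ is the increment over $(t_l,t_{l+1}]$.

Along the exact solution, retracting the action and freezing time and state change the coefficients by $o(1)$ in $L^2(dt\otimes\mathbb P)$ as the net and the grid are refined. This is uniform over systems, by uniform continuity on compact sets and Lemma A.1(ii). Gronwall's lemma shows that the scheme converges in $L^2$, uniformly over systems. As in Lemma A.1(iii), the same holds in $L^1$ for its reward
$$
m^{-K}\sum_k\Big[\sum_{l,a}f(t_l,\bar X^k_l,\bar\mu^k_l,a)\,\Delta_l\Lambda^{k,a}+g(\bar X^k_D,\bar\mu^k_D)\Big].
$$
This expression is a continuous function of the record and is uniformly bounded in $L^2$. Truncate it at a high level to obtain $\Psi$. ∎

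### A.2 Proof of $V\le\liminf V_n$

The $n$-copy of $\alpha\in\mathcal A$ is admissible for $V_n$. Lemma A.2 gives $V_n\ge J(\alpha)-\delta_n$, and hence $V_n\ge V-\delta_n$.

### A.3 Proof of $\limsup V_n\le V$

Fix $m$ and $\varepsilon$, and take $\Psi$ from Lemma A.3. Choose a $1/n$-optimal control for each $V_n$. Retraction acts on each agent separately, so it preserves $n$-systems and commutes with sampling. Let $\mathsf Q_n$ be the law of the record of the retracted $m$-sample. Lemmas A.2 and A.3 give
$$
V_n\le\int\Psi\,d\mathsf Q_n+\delta_m+\varepsilon+1/n .
$$
Pass to a subsequence along which $V_n$ tends to its upper limit and $\mathsf Q_n$ converges. By Theorem 3.2, the limit of the integrals is at most the supremum of $\mathbb E\Psi$ over $m$-copies of elementary controls with values in $\prod_iA'_i$. Applying Lemmas A.3 and A.2 to these copies, we obtain
$$
\limsup_nV_n\le\sup_{\alpha\in\mathcal A\text{ elementary}}J(\alpha)+2\delta_m+2\varepsilon .
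$$
Let $\varepsilon\to0$ and $m\to\infty$. Together with Section A.2, this proves the convergence and the assertion on elementary controls.

### A.4 Monotonicity

Suppose that the data do not depend on $\mu$. Then $\delta_n=0$, so $V_n\ge V$. The reward of a control for $V_{n+1}$ is the average of the rewards of the $n$-systems obtained by deleting one replica of each source. The deleted replicas are independent of the retained ones and of $B$. Conditioning on them leaves an admissible control for $V_n$. Hence $V_{n+1}\le V_n$. ∎

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *IEEE Conference on Computational Complexity*, 2014.

[2] D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 1981.

[3] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67, 2003.

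[4] T. Austin. Exchangeable random measures. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 2015.

[5] E. Bandini, A. Cosso, M. Fuhrman and H. Pham. Backward SDEs for optimal control of partially observed path-dependent stochastic systems: a control randomization approach. *Ann. Appl. Probab.* 28, 2018.

[6] E. Bayraktar, I. Ekren, X. He and X. Zhang. Quantitative particle approximation for controlled nonlinear filtering. arXiv:2608.00686, 2026.

[7] E. Bayraktar and A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.

[8] B. Bouchard and X. Tan. Limit theory for mean-field control problems with common noise adapted controls. arXiv:2509.14734, 2025.

[9] C. D. Charalambous. Decentralized optimality conditions of stochastic differential decision problems via Girsanov's measure transformation. *Math. Control Signals Systems* 28, 2016.

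[10] R. Denkert, I. Kharroubi and H. Pham. A randomisation method for mean-field control problems with common noise. arXiv preprint, December 2024.

[11] M. F. Djete, D. Possamaï and X. Tan. McKean–Vlasov optimal control: limit theory and equivalence between different formulations. *Math. Oper. Res.* 47, 2022.

[12] N. El Karoui and S. Méléard. Martingale measures and stochastic calculus. *Probab. Theory Related Fields* 84, 1990.

[13] M. Fuhrman and H. Pham. Randomized and backward SDE representation for optimal control of non-Markovian SDEs. *Ann. Appl. Probab.* 25, 2015.

[14] J. Jackson and D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. *Ann. Appl. Probab.* 35, 2025.

[15] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

[16] I. Kharroubi and H. Pham. Feynman–Kac representation for Hamilton–Jacobi–Bellman IPDE. *Ann. Probab.* 43, 2015.

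[17] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117, 2000.

[18] D. Lacker. Limit theory for controlled McKean–Vlasov dynamics. *SIAM J. Control Optim.* 55, 2017.

[19] S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

[20] M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference* 8, 2020.

[21] A. Nayyar, A. Mahajan and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Automat. Control* 58, 2013.

[22] S. Pradhan and S. Yüksel. Controlled diffusions under full, partial and decentralized information: existence of optimal policies and discrete-time approximations. arXiv preprint, 2023.

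[23] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139, 2009.

[24] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control* 6, 1968.

[25] H. S. Witsenhausen. Equivalent stochastic control problems. *Math. Control Signals Systems* 1, 1988.
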